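# False Alarms and Uniqueness of Equilibrium in Bayesian Persuasion against Networked SIS Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which signals about an agent's own infection status keep the endemic equilibrium of the susceptible-infected-susceptible protection game unique on every network of communities. Agents are myopic, take local prevalence as their prior, and prefer protection when infected. We consider the equilibria at which an agent known to be susceptible would not protect, and call a signal *safe* if no network has two of them. We characterize all safe signals. For finite signals the test is one explicit inequality per message, and the same test separates polynomial-time approximation of an equilibrium from PPAD-hardness on directed networks. Full disclosure is safe, but a binary alert with a sufficiently small positive false alarm rate is not. For an endemic disease with sufficiently costly protection, we then find the infimum of well-mixed prevalence over the safe signals that induce all infected agents to protect. When the incentive of infected agents is weak, no finite safe signal improves on full disclosure, whereas a continuous risk score retains an explicit fraction of the gain of the best binary alert.

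## I. Introduction

When infection is asymptomatic, people decide whether to protect themselves using indirect information, such as an alert on a phone. Hota, Satapathi and Maitra [1] modelled this as Bayesian persuasion [2] in a well-mixed susceptible-infected-susceptible (SIS) epidemic. They showed that false alarms can bring prevalence at the stationary Nash equilibrium (SNE) below its level under full information disclosure (FID). Maitra, Hota and Paré [3] subsequently found the optimal false alarm rate.

Both works evaluate a signal at *the* equilibrium that it induces. In practice, one signal is deployed across many communities whose contacts the designer may not know. With fixed behavior, an irreducible network has at most one endemic state [4]. It is natural to ask which signals preserve this property, and how much of the benefit of persuasion they retain.

To our knowledge, these questions have not been considered. Protection on degree-based networks is analyzed in [5] for agents who know their status. The signals in [6] concern disease severity in a static game, and [7] obtains uniqueness from noisy signals in a vaccination coordination game. In network games, strategic substitutes are known to cause multiple equilibria [8] and computational hardness [9]. Here the substitution is created by the signal, in a regime where fully informed agents do not react to small changes in risk at all.

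We show that uniqueness on all networks is decided by the monotonicity of one scalar function, provided that attention is restricted to equilibria at which an agent known to be susceptible would not protect. For finite signals, any failure of this test makes equilibria PPAD-hard to approximate. This resembles the computational transition at the uniqueness threshold of the hard-core model [10]. Finally, under the parameter assumptions of [3], we solve the design problem subject to uniqueness and to protection by all infected agents. Although states and actions are binary, infinitely many messages can be necessary to obtain any gain.

## II. Problem Formulation

### A. Infection States and Signalling Scheme

There are $n$ communities, each a continuum of agents who are susceptible ($\mathtt S$) or infected ($\mathtt I$). Agents in community $i$ know its infected proportion $y_i$ and use it as their prior.

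A *signal* is a pair of message distributions $(\mathbb P_{\mathtt S},\mathbb P_{\mathtt I})$, common to all communities. We write $\ell(m)\in[0,\infty]$ for the likelihood ratio of message $m$ in favor of infection. A signal is *finite* if it has finitely many messages.

The *binary alert* of [1] sends $\bar{\mathtt I}$ to every infected agent. A susceptible agent receives $\bar{\mathtt S}$ with probability $\mu_{\mathtt S}$ and $\bar{\mathtt I}$ otherwise. FID is the case $\mu_{\mathtt S}=1$.

### B. Epidemic Evolution under Protection Adoption

Let $z_i(m)$ be the proportion of recipients of $m$ in community $i$ who remain unprotected. Protection multiplies susceptibility by $\alpha$ and lowers the transmission rate from $\beta_{\mathtt U}$ to $\beta_{\mathtt P}$. With $\delta:=\beta_{\mathtt U}-\beta_{\mathtt P}$, the mean susceptibility and transmission rate are

$$\sigma_i=\alpha+(1-\alpha)\mathbb E_{\mathtt S}[z_i],\qquad \beta_i=\beta_{\mathtt P}+\delta\,\mathbb E_{\mathtt I}[z_i].$$

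A *network* is a nonnegative $n\times n$ matrix $W$. With recovery rate $\gamma$, the epidemic follows

$$\dot y_i=(1-y_i)\sigma_i\lambda_i-\gamma y_i,\qquad \lambda_i:=\sum_jW_{ij}\beta_jy_j. \tag{1}$$

We call $\lambda_i$ the *force* on community $i$ and $\beta_iy_i$ its *output*. The well-mixed model of [1] is the case $n=1$, $W=1$.

### C. Rewards and Utilities

Agents are myopic and have the rewards of [1]. An infected agent pays $C_{\mathtt P}$ if protected and $C_{\mathtt U}$ otherwise. A susceptible agent pays $C_{\mathtt P}+\alpha L\lambda_i$ if protected and $L\lambda_i$ otherwise. At posterior infection probability $p$, the gain from protecting is

$$\Delta U=p\,(C_{\mathtt U}-C_{\mathtt P})-(1-p)\,C_{\mathtt P}\Big(1-\frac{\lambda_i}{\lambda_c}\Big),\qquad \lambda_c:=\frac{C_{\mathtt P}}{(1-\alpha)L}. \tag{2}$$

## III. Equilibrium Characterization

The following assumption holds throughout.

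**Assumption 1.** $0<\alpha<1$, $0<\beta_{\mathtt P}<\beta_{\mathtt U}$, $\gamma>0$, $L>0$ and $0<C_{\mathtt P}<C_{\mathtt U}$.

**Definition 1.** An *SNE* is a rest point of (1) with all $y_i>0$ at which almost every agent chooses an optimal action given its message. We identify SNEs that have the same $(y_i,\sigma_i,\beta_i)_{i\le n}$. An SNE is *mild* if $\lambda_i<\lambda_c$ for all $i$. A signal is *safe* if every network has at most one mild SNE.

*Remark 1.* When $\lambda_i>\lambda_c$, everyone in community $i$ protects whatever the message. Mild SNEs are those at which susceptible agents protect only because they might be infected. Suppose that the row sums of $W$ are at most one. Then the largest force satisfies $\lambda\le\beta_{\mathtt U}\lambda/(\gamma+\lambda)$, so every SNE is mild if $\beta_{\mathtt U}-\gamma<\lambda_c$.

We use the notation

$$t:=\frac1\lambda,\qquad t_c:=\frac1{\lambda_c},\qquad \kappa:=\frac{(1-\alpha)(C_{\mathtt U}-C_{\mathtt P})}{\gamma\,\delta\,C_{\mathtt P}}.$$

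### A. Response of a Single Community

The *frontier* $B(\sigma)$ of a signal is the least $\beta$ among strategies with susceptibility $\sigma$. By the Neyman–Pearson lemma, it is traced by dropping protection in increasing order of likelihood ratio, and ratio $\ell$ contributes slope $\delta\ell/(1-\alpha)$. Thus $B$ is continuous, convex and nondecreasing on $[\alpha,1]$, with $B(\alpha)=\beta_{\mathtt P}$ and $B(1)\le\beta_{\mathtt U}$.

Every such function is a frontier. To see this, send a susceptible agent a uniform score in $[\alpha,1]$. Send an infected agent a score with density $B'/\delta$, and the message "confirmed" with the remaining probability.

Below, $B'$ is the right derivative and $\partial B$ is the subdifferential on $[\alpha,1]$.

**Proposition 1.** *For each $\lambda\in(0,\lambda_c)$, exactly one $\sigma=\sigma(\lambda)$ satisfies*

$$t\in t_c+\kappa\,\sigma\,\partial B(\sigma). \tag{3}$$

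*The function*

$$\Phi(\lambda):=B(\sigma(\lambda))\,\frac{\sigma(\lambda)\lambda}{\gamma+\sigma(\lambda)\lambda}$$

*is continuous, and $\Phi(\lambda)/\lambda$ is strictly decreasing. Mild SNEs correspond bijectively to the solutions $\boldsymbol\lambda\in(0,\lambda_c)^n$ of $\boldsymbol\lambda=W\Phi(\boldsymbol\lambda)$, where $\Phi$ acts coordinatewise.*

*Proof.* At a rest point, $y/(1-y)=\sigma\lambda/\gamma$. By (2), the expected cost of a strategy with parameters $(\sigma',\beta')$ is then a positive multiple of $\kappa\sigma\beta'-(t-t_c)\sigma'$, plus a constant. The community's own strategy is therefore optimal exactly when $\beta=B(\sigma)$ and (3) holds.

Condition (3) says that $\sigma$ minimizes the strictly convex function $\kappa B(\sigma)-(t-t_c)\log\sigma$. The minimizer is unique, continuous in $t$, and nondecreasing in $t$. Hence $\sigma$ and $B(\sigma)$ are nonincreasing in $\lambda$, and $\Phi/\lambda=B(\sigma)/(\gamma/\sigma+\lambda)$ is strictly decreasing. Since $\Phi(\lambda)$ is the community's output, the last claim follows from (1). ∎

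The function that decides uniqueness is

$$\Psi(\lambda):=\lambda\Phi(\lambda)=\frac{\sigma B(\sigma)}{t(\gamma t+\sigma)}. \tag{4}$$

Suppose that $B$ is affine with slope $k>0$ on $[\sigma_0,\sigma_1]$. By (3), this segment is traversed as $t=t_c+\kappa k\sigma$. We call the corresponding interval of forces a *cliff*. Its right endpoint corresponds to $\sigma_0$. Define

$$A:=\frac{t_c}{\kappa k},\qquad D:=\frac{\gamma t_c}{1+\gamma\kappa k}.$$

On the cliff, $\Phi$ is proportional to $\sigma B(\sigma)/(\sigma+D)$, so it is strictly decreasing in $\lambda$.

**Lemma 1.** *Along such a segment, $d\Psi/d\sigma\le0$ at $\sigma_0$ if and only if*

$$\frac1{\sigma_0}+\frac{k}{B(\sigma_0)}\le\frac1{\sigma_0+A}+\frac1{\sigma_0+D}. \tag{5}$$

*In that case, $\Psi$ is strictly increasing in $\lambda$ on the whole cliff, and $k\sigma<B(\sigma)$ on the segment.*

*Proof.* Write $B(\sigma)=k(\sigma+E)$. By (4), $\Psi$ is a positive multiple of

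$$\frac{\sigma(\sigma+E)}{(\sigma+A)(\sigma+D)}.$$

Its logarithmic derivative gives (5). Since $A,D>0$, inequality (5) forces $E>0$, that is, $k\sigma<B(\sigma)$. Finally, $d\Psi/d\sigma$ has the sign of

$$A+D-E+\frac{2AD}{\sigma}+\frac{ADE}{\sigma^2}.$$

This expression is strictly decreasing when $E>0$, so it is negative for $\sigma>\sigma_0$. ∎

### B. Uniqueness on Every Network

**Theorem 1.**

1. *A signal is safe if and only if $\Psi$ is strictly increasing on $(0,\lambda_c)$. Otherwise, some symmetric network of two communities has at least three mild SNEs.*
2. *A finite signal is safe if and only if (5) holds for each likelihood ratio $\ell\in(0,\infty)$ that it generates, with*
$$k=\frac{\delta\ell}{1-\alpha},\qquad \sigma_0=\alpha+(1-\alpha)\mathbb P_{\mathtt S}[\ell(m)<\ell],\qquad B(\sigma_0)=\beta_{\mathtt P}+\delta\,\mathbb P_{\mathtt I}[\ell(m)<\ell].$$
*In particular, FID is safe.*

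*Proof.* Suppose that $\Psi$ is strictly increasing. Since $\Phi/\lambda$ is strictly decreasing,

$$|\log\Phi(\lambda)-\log\Phi(\lambda')|<|\log\lambda-\log\lambda'|\qquad(\lambda\ne\lambda'). \tag{6}$$

If an SNE exists, $W$ has no zero row. Multiplication by $W$ is then nonexpansive in Thompson's metric $d(\mathbf u,\mathbf v)=\max_i|\log(u_i/v_i)|$ [11]. By (6), the map $W\Phi$ strictly reduces distances, so it has at most one fixed point.

Suppose instead that $\Psi$ is not strictly increasing. It is continuous and positive, and tends to zero at the origin, so it is not injective. Choose $\lambda_1<\lambda_2$ with $\Psi(\lambda_1)=\Psi(\lambda_2)$, and set

$$w:=\frac{\lambda_1}{\Phi(\lambda_2)}=\frac{\lambda_2}{\Phi(\lambda_1)},\qquad W=\begin{pmatrix}0&w\\w&0\end{pmatrix}. \tag{7}$$

Both $(\lambda_1,\lambda_2)$ and $(\lambda_2,\lambda_1)$ are mild SNEs. A symmetric one also exists, because $w\Phi(\lambda)-\lambda$ changes sign on $[\lambda_1,\lambda_2]$.

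For a finite signal, each ratio in $(0,\infty)$ gives one cliff. Off the cliffs, $\sigma$ is locally constant and $\Psi$ is strictly increasing. Part 2 now follows from Lemma 1. ∎

Accurate binary alerts fail this test, and their additional equilibria can be stable. As in [1], let strategies follow the Smith dynamics

$$\dot z=(1-z)[-\Delta U]_+-z[\Delta U]_+ \tag{8}$$

for each community and message. The remaining proofs are given in the appendix.

**Proposition 2.** *Consider a binary alert with $\mu_{\mathtt S}\in(0,1)$ and*

$$\alpha+(1-\alpha)\mu_{\mathtt S}\ge\beta_{\mathtt P}/\beta_{\mathtt U}. \tag{9}$$

*For every even $n$, some symmetric network with positive entries and equal row sums has at least $2^{n/2}$ mild SNEs that are locally asymptotically stable under (1) and (8).*

For the next result, fix rational parameters and a finite signal with rational probabilities. Let $I\subset(0,\lambda_c)$ be a compact interval with rational endpoints, and let $\varepsilon>0$. The problem $\mathrm{SNE}(I,\varepsilon)$ takes a rational network that is promised to have an SNE with forces in $I$. It asks for a vector within $\varepsilon$, in the maximum norm, of the forces at some mild SNE.

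**Theorem 2.**

1. *If the signal is safe, then $\mathrm{SNE}(I,\varepsilon)$ is solvable in polynomial time for every fixed $I$ and $\varepsilon$. It suffices to iterate $W\Phi$, clipped to $I$, for a number of steps independent of the network.*
2. *If the signal is not safe, then $\mathrm{SNE}(I,\varepsilon)$ is PPAD-hard for some fixed $I$ and $\varepsilon$.*

### C. Optimal Safe Signals

We now minimize well-mixed prevalence over safe signals, under the conditions used in [3].

**Assumption 2.** $\gamma<\alpha\beta_{\mathtt P}$ and $\beta_{\mathtt U}-\gamma<\lambda_c$.

Under this assumption, $\Phi/\lambda$ exceeds one near zero and is below one near $\lambda_c$. By Remark 1 and Proposition 1, each signal has exactly one well-mixed SNE $(y^\star,\sigma^\star,\beta^\star)$. It satisfies

$$y^\star=1-\frac{\gamma}{\sigma^\star\beta^\star},\qquad \lambda^\star=\beta^\star-\frac\gamma{\sigma^\star}.$$

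FID gives prevalence $y_{\mathtt F}:=1-\gamma/\beta_{\mathtt P}$.

Given $\lambda^\star$, let $T(\sigma,\beta)$ be the positive root $t$ of

$$t(\gamma t+\sigma)=\sigma\beta/(\lambda^\star)^2. \tag{10}$$

The function $T$ is smooth and increasing in both arguments, and $T(\sigma^\star,\beta^\star)=1/\lambda^\star>t_c$. For a target $\sigma^\star\in[\alpha,1]$ with $\beta^\star=\beta_{\mathtt P}$, let $H$ solve

$$\kappa\sigma H'(\sigma)=T(\sigma,H(\sigma))-t_c,\qquad H(\sigma^\star)=\beta_{\mathtt P}. \tag{11}$$

The solution is increasing, and it exists on $[\sigma^\star,1]$ because $T$ grows sublinearly in $\beta$. Define

$$\Theta(\sigma^\star):=\max_{\sigma\in[\sigma^\star,1]}\big[H(\sigma)+(1-\sigma)H'(\sigma)\big],\qquad \sigma^\dagger:=\inf\{\sigma^\star\in[\alpha,1]:\Theta(\sigma^\star)<\beta_{\mathtt U}\}.$$

**Theorem 3.** *Under Assumption 2, consider the safe signals for which all infected agents protect at the well-mixed SNE. The infimum of $y^\star$ over these signals is $1-\gamma/(\sigma^\dagger\beta_{\mathtt P})$, which is strictly less than $y_{\mathtt F}$.*

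The last result places no restriction on the behavior of infected agents. Let $y_{\rm safe}$ be the infimum of $y^\star$ over all safe signals. Let $y_{\rm bin}$ be its minimum over all binary alerts, safe or not.

**Theorem 4.** *Suppose that Assumption 2 holds.*

1. *If $\kappa\beta_{\mathtt U}\le1/(\beta_{\mathtt U}y_{\mathtt F})-t_c$, then every finite safe signal has $y^\star\ge y_{\mathtt F}$. This condition holds when $C_{\mathtt U}-C_{\mathtt P}$ is sufficiently small.*
2. *Let $t_{\mathtt F}:=1/(\beta_{\mathtt P}-\gamma)$, and let $t_{\mathtt U}>0$ solve $t(\gamma t+1)=\beta_{\mathtt U}t_{\mathtt F}^2$. As $C_{\mathtt U}\downarrow C_{\mathtt P}$ with the other parameters fixed,*
$$\frac{y_{\mathtt F}-y_{\rm safe}}{y_{\mathtt F}-y_{\rm bin}}\to\frac{t_{\mathtt F}-t_c}{\delta\,t_{\mathtt F}^2}\Big[2\gamma(t_{\mathtt U}-t_{\mathtt F})+(1+2\gamma t_c)\log\frac{t_{\mathtt U}-t_c}{t_{\mathtt F}-t_c}\Big]\in(0,1). \tag{12}$$

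### D. Discussions

On a cliff, the recipients of one message are indifferent. Additional exposure makes more of them protect, and the community's output falls. When false alarms are rare, this change in behavior hardly affects susceptibility, yet it moves the transmission rate all the way from $\beta_{\mathtt U}$ to $\beta_{\mathtt P}$. The cliff is then nearly vertical. It lies at forces of order $1-\mu_{\mathtt S}$, so very accurate alerts produce their multiplicity at low prevalence.

The signals constructed for Theorem 3 consist of an all-clear message, a graded score whose upper part (possibly all of it) may be pooled, and a confirmation. When exposure falls, agents abandon protection one grade at a time. Equation (11) gives the fastest rate of abandonment compatible with uniqueness.

The probability of the message being tested does not appear in (5). Dividing a score into many rare levels shortens the cliffs without flattening them, which explains part 1 of Theorem 4. That statement concerns exact uniqueness. It does not say that the equilibria of a finely rounded score are far apart.

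## IV. Numerical Results

We evaluate the formulas at the parameters of [1].

| $\alpha$ | $\beta_{\mathtt P}$ | $\beta_{\mathtt U}$ | $\gamma$ | $L$ | $C_{\mathtt U}$ |
|---|---|---|---|---|---|
| 0.45 | 0.5 | 0.65 | 0.2 | 80 | 22 |

By (9), every binary alert with $0.581\le\mu_{\mathtt S}<1$ is unsafe. Take $\mu_{\mathtt S}=0.8$, as in [1], and $C_{\mathtt P}=21.5$. Then $\lambda_c\approx0.489$, and the cliff is approximately $[0.381,0.390]$.

Consider the network (7) with $w=1$, in which each agent has the same total contact rate as in the well-mixed model. Under FID, its only SNE has $y_1=y_2=0.6$. Under the alert, it has the following SNEs.

| Alerted agents who protect | $(y_1,y_2)$ | $(\lambda_1,\lambda_2)$ |
|---|---|---|
| 38% in each community | (0.648, 0.648) | (0.384, 0.384) |
| None in 1, all in 2 | (0.616, 0.640) | (0.320, 0.400) |
| All in 1, none in 2 | (0.640, 0.616) | (0.400, 0.320) |

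The first row is the equilibrium described in [1]. The other two are strict, and hence locally stable by the argument in Appendix A. The community that obeys the alert has the higher prevalence.

Here $\kappa\beta_{\mathtt U}\approx0.277$ and $1/(\beta_{\mathtt U}y_{\mathtt F})-t_c\approx0.518$, so no finite safe signal improves on FID. For $C_{\mathtt P}=22$ and $C_{\mathtt U}\downarrow22$, the limit (12) is approximately $0.806$. In that limit, continuous safe scores retain about four fifths of the gain of the best alert.

## V. Conclusion and Future Work

We characterized the signals for which every network has at most one mild SNE, and showed that for finite signals the same condition determines whether equilibria are easy or PPAD-hard to approximate. We also quantified the cost of imposing this condition on the well-mixed design problem.

Several questions remain. The hard instances are directed, and the complexity on symmetric networks is open. Safety does not by itself establish convergence of the Smith dynamics. Outside the limit in Theorem 4, we have not determined whether leaving some infected agents unprotected can improve on Theorem 3.

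## Appendix

### A. Proof of Proposition 2

Let $\sigma_0=\alpha+(1-\alpha)\mu_{\mathtt S}$. There is one cliff $[\lambda_-,\lambda_+]$, whose endpoints correspond to $(\sigma,\beta)=(1,\beta_{\mathtt U})$ and $(\sigma_0,\beta_{\mathtt P})$. By (4) and (9),

$$\frac{\Psi(\lambda_-)}{\Psi(\lambda_+)}=\frac{\beta_{\mathtt U}}{\sigma_0\beta_{\mathtt P}}\cdot\frac{(\sigma_0+A)(\sigma_0+D)}{(1+A)(1+D)}>\frac{\sigma_0\beta_{\mathtt U}}{\beta_{\mathtt P}}\ge1.$$

We can therefore choose $\lambda_1<\lambda_-$ and $\lambda_2\in(\lambda_+,\lambda_c)$ with $\Psi(\lambda_1)=\Psi(\lambda_2)$. Define $w$ by (7).

Choose $\theta>0$ so that the intervals $I_r=[(1-\theta)\lambda_r,(1+\theta)\lambda_r]$, $r=1,2$, lie in $(0,\lambda_c)$ and avoid the cliff. On each of them, $\Phi$ increases and $\Phi/\lambda$ strictly decreases. Hence $w\Phi$ maps each interval into the interior of the other.

Let $\Pi$ be the adjacency matrix of a perfect matching, and set

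$$W=w\big[(1-\epsilon)\Pi+\epsilon\,\mathbf 1\mathbf 1^\top/n\big].$$

In each matched pair, assign $I_1$ to one member and $I_2$ to the other. This gives $2^{n/2}$ disjoint boxes. Each coordinate of $W\Phi$ differs from that of $w\Pi\Phi$ by at most $\epsilon w\beta_{\mathtt U}$. For small $\epsilon>0$, every box is thus mapped into itself, and contains a mild SNE by Brouwer's theorem.

At such an SNE, all preferences are strict. Nearby, (8) reads $\dot z=-|\Delta U|(z-z^\star)$. The Jacobian is therefore block triangular, with a negative diagonal block for the strategies. The epidemic block $M$ has nonnegative off-diagonal entries and satisfies $(M\mathbf y)_i=-\sigma_i\lambda_iy_i<0$. Since $\mathbf y>0$, the matrix $M$ is Hurwitz. ∎

### B. Proof of Theorem 2

**Case 1: safe signals.** Let $\varepsilon'=\varepsilon/\lambda_c$. By (6) and compactness, there is $\theta<1$ such that

$$|\log\Phi(\lambda)-\log\Phi(\lambda')|\le\max\{\theta|\log\lambda-\log\lambda'|,\ \varepsilon'\}\qquad(\lambda,\lambda'\in I).$$

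Neither multiplication by $W$ nor clipping to $I$ increases Thompson distances. Starting in $I^n$, the distance $d_j$ from the $j$th iterate to the SNE satisfies $d_{j+1}\le\max\{\theta d_j,\varepsilon'\}$, and $d_0$ is bounded in terms of $I$. After a number of steps independent of $W$, we have $d_j\le\varepsilon'$, so the absolute error is at most $\varepsilon$. Since $\Phi$ is piecewise rational with rational data, these steps take polynomial time.

**Case 2: unsafe signals.** We reduce from PURE-CIRCUIT, which is PPAD-complete [12, Theorem 2.1]. An instance consists of variables, each the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ subject to the following rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

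By Theorem 1, inequality (5) fails on some cliff. Let $\lambda^\bullet<\lambda_c$ be its right endpoint. There $\Phi$ has a negative left derivative. Its right derivative is positive, because $\sigma$ is constant immediately to the right. By Lemma 1, the cliff also has a rational interior point $\lambda^\circ$ with $\Psi'(\lambda^\circ)<0$, that is,

$$s:=-\lambda^\circ\Phi'(\lambda^\circ)/\Phi(\lambda^\circ)>1.$$

Create a *source* community whose only incoming weight is a self-loop $w^\circ:=\lambda^\circ/\Phi(\lambda^\circ)$. Since $\Phi/\lambda$ is strictly decreasing, its force is $\lambda^\circ$ at every mild SNE.

*Step 1: small perturbations.* Let $X\in K:=[0,\beta_{\mathtt U}]^2$ be the outputs of two input communities. A *gadget* is a finite acyclic network fed by these inputs and the source, whose forces lie in $(0,\lambda_c)$ for all $X\in K$.

Call $F\in C(K)$ *realizable* if, for each small $\tau>0$, there is a gadget in which some nonnegative linear combination of outputs equals

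$$1+\tau F(X)+o(\tau)$$

uniformly on $K$. The combination may include the source and the inputs. Similar small-perturbation arguments are used for neural networks [13].

Constants and the two coordinates are realizable directly. Rescaling $\tau$ gives positive multiples, and placing gadgets side by side gives averages.

Given a realizable $F$ and $p\in(0,\lambda_c)$, add a community with force $p(1+\tau F+o(\tau))$. Its output, divided by $\Phi(p)$, is

$$1+\tau\big[e_-F+(e_+-e_-)\max(F,0)\big]+o(\tau),$$

where $e_\pm=p\Phi'_\pm(p)/\Phi(p)$ are the one-sided elasticities. Taking $p=\lambda^\circ$ realizes $-sF$, so the realizable functions form a vector space. Taking $p=\lambda^\bullet$, where $e_+\ne e_-$, then realizes $\max(F,0)$. The realizable functions thus form a vector lattice that contains the constants and separates points. By the lattice form of the Stone–Weierstrass theorem, they are dense in $C(K)$.

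*Step 2: amplification.* The map $g=w^\circ\Phi$ is real analytic near its fixed point $\lambda^\circ$, with multiplier $-s$. Koenigs' theorem [14, Theorem 8.2] states that an analytic map is locally conjugate to its linear part at a fixed point whose multiplier has modulus different from $0$ and $1$. Hence there are $r>0$ and a real analytic diffeomorphism $\chi$ from $[-r,r]$ into the interior of the cliff such that

$$\chi(0)=\lambda^\circ,\qquad\chi'(0)=1,\qquad g(\chi(u))=\chi(-su)\quad(|u|\le r/s).$$

Let $F$ be realizable with $|F|\le r/2$, and take $\tau=s^{-2j}$. Realizing $F/\lambda^\circ$ gives a community with force

$$\lambda^\circ+\tau F+o(\tau)=\chi\big(\tau(F+o(1))\big).$$

Append a path of $2j$ communities with weights $w^\circ$. For large $j$, all of them lie on the cliff, and the last has force $\chi(F+o(1))$.

Fix a nondegenerate compact interval $J\subset\chi((-r/2,r/2))$ with rational endpoints. By Step 1, any continuous map $K\to J$ can be approximated uniformly, to any accuracy, by the final force of a gadget. By continuity, the weights can be taken rational.

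*Step 3: gates.* Define the *value* $v$ of a community on the cliff by applying to its force the increasing affine map that sends $J$ onto $[0,1]$. Since $\Phi$ is injective on the cliff, the value is a continuous function of the output. Extend this function continuously to $[0,\beta_{\mathtt U}]$.

Let $\rho_{a,b}$ equal $0$ below $a$, equal $1$ above $b$, and be affine in between. Fix three gadgets whose final values are within $1/10$ of

$$1-\rho_{1/3,\,2/3}(\max(v_1,v_2)),\qquad\rho_{1/3,\,1/2}(v_1),\qquad\rho_{1/2,\,2/3}(v_1).$$

Use the first for each NOR output and the other two for the outputs of each PURIFY gate. Each variable is represented by the last community of its gadget. The number of communities is linear in the size of the circuit.

The gadgets define a continuous self-map of the cube of variable outputs, so a mild SNE exists by Brouwer's theorem. Only three gadgets are used, so the forces at all mild SNEs lie in a fixed compact interval $I\subset(0,\lambda_c)$.

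Take $\varepsilon=|J|/10$. A solution of $\mathrm{SNE}(I,\varepsilon)$ gives estimates $\hat v$ within $1/10$ of the values at some mild SNE. Decode $\hat v\le1/5$ as $0$, $\hat v\ge4/5$ as $1$, and anything else as $\bot$.

A decoded $0$ implies $v<1/3$, and a decoded $1$ implies $v>2/3$. Whenever one of the three displayed functions equals $0$ or $1$, the corresponding output is decoded as that bit. This verifies the NOR rule and the copying rule. Finally, the second function equals $1$ if $v_1\ge1/2$, and the third equals $0$ if $v_1\le1/2$. Every PURIFY gate therefore has an output in $\{0,1\}$. ∎

### C. Proof of Theorem 3

**Necessity.** Consider any safe signal with $\sigma^\star<1$, allowing $\beta^\star\ge\beta_{\mathtt P}$ for now. For $\sigma\in(\sigma^\star,1)$, put $t=t_c+\kappa\sigma B'(\sigma)$. By convexity and (3), $t>1/\lambda^\star$, and $\sigma$ is the response to the force $1/t$. Theorem 1 gives $\Psi(1/t)<\Psi(\lambda^\star)=(\lambda^\star)^2$. By (4) and (10), this means

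$$\kappa\sigma B'(\sigma)>T(\sigma,B(\sigma))-t_c. \tag{13}$$

Now let $\beta^\star=\beta_{\mathtt P}$. Since $B$ is absolutely continuous, comparison with (11) gives $B\ge H$. As $T$ is increasing, it also gives $B'\ge H'$. By convexity,

$$\beta_{\mathtt U}\ge B(1)\ge B(\sigma)+(1-\sigma)B'(\sigma)\ge H(\sigma)+(1-\sigma)H'(\sigma).$$

Thus $\Theta(\sigma^\star)\le\beta_{\mathtt U}$.

**Sufficiency.** Let $\sigma^\star\in(\alpha,1)$ satisfy $\Theta(\sigma^\star)<\beta_{\mathtt U}$. Multiply the right side of (10) by $e^{\epsilon(\sigma-\sigma^\star)}$, and let $H_\epsilon$ solve the resulting version of (11). By continuous dependence, for small $\epsilon>0$ every tangent line of $H_\epsilon$ is below $\beta_{\mathtt U}$ at $\sigma=1$.

Let $\sigma_1$ be the first point of $[\sigma^\star,1]$ at which $H_\epsilon''\le0$, or $1$ if there is none. Define

$$B(\sigma)=\begin{cases}\beta_{\mathtt P},&\alpha\le\sigma\le\sigma^\star,\\ H_\epsilon(\sigma),&\sigma^\star\le\sigma\le\sigma_1,\\ H_\epsilon(\sigma_1)+(\sigma-\sigma_1)H_\epsilon'(\sigma_1),&\sigma_1\le\sigma\le1.\end{cases}$$

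This function is continuous, convex and nondecreasing with $B(1)<\beta_{\mathtt U}$, so it is a frontier.

For $\lambda\in[\lambda^\star,\lambda_c)$, the response is $\sigma^\star$. In particular $\Phi(\lambda^\star)=\lambda^\star$, so the well-mixed SNE is the target. As $\lambda$ decreases from $\lambda^\star$, the response increases through $[\sigma^\star,1]$ with $t=t_c+\kappa\sigma B'(\sigma)$, and then stays at $1$. Where the response is constant, $\Psi$ is strictly increasing in $\lambda$. It remains to show that $\Psi$ is strictly decreasing in $\sigma$ on $[\sigma^\star,1]$.

On $[\sigma^\star,\sigma_1]$, we have $\Psi=(\lambda^\star)^2e^{-\epsilon(\sigma-\sigma^\star)}$ by construction. If $\sigma_1<1$, compare the curve $H_\epsilon$ with its tangent at $\sigma_1$. They have the same height, slope and value of $t$ there. Along the tangent,

$$\frac{dt}{d\sigma}=\kappa H_\epsilon'(\sigma_1)\ge\kappa\big(H_\epsilon'(\sigma_1)+\sigma_1H_\epsilon''(\sigma_1)\big),$$

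and the right side is $dt/d\sigma$ along the curve. Expression (4) decreases in $t$, so $d\log\Psi/d\sigma\le-\epsilon$ at the start of the tangent. Lemma 1 covers the rest of the tangent. The signal is therefore safe.

**The infimum.** Lowering $\sigma^\star$ lowers $\lambda^\star$, raises $T$, and starts (11) earlier. It thus strictly raises $H$ and $H'$ on the common domain, so $\Theta$ is strictly decreasing. Consequently, every $\sigma^\star\in(\sigma^\dagger,1)$ is attainable and no $\sigma^\star<\sigma^\dagger$ is. As $\sigma^\star\to1$, the derivative $H'$ stays bounded and $\Theta\to\beta_{\mathtt P}$. Hence $\sigma^\dagger<1$. ∎

### D. Proof of Theorem 4

Put $c:=1/(\beta_{\mathtt U}y_{\mathtt F})-t_c$. This is positive because $\beta_{\mathtt U}y_{\mathtt F}<\beta_{\mathtt U}-\gamma<\lambda_c$. Since $\lambda^\star=\beta^\star y^\star$, any signal with $y^\star<y_{\mathtt F}$ satisfies

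$$\sigma^\star\beta^\star<\beta_{\mathtt P},\qquad\sigma^\star<1,\qquad c<1/\lambda^\star-t_c\le\kappa\sigma^\star B'(\sigma^\star). \tag{14}$$

**Part 1.** For a finite safe signal, Lemma 1 gives $\sigma^\star B'(\sigma^\star)<B(\sigma^\star)\le\beta_{\mathtt U}$. Then (14) implies $c<\kappa\beta_{\mathtt U}$, contrary to the hypothesis.

**Part 2.** The limit is $\kappa\to0$. Let $T_0(\beta)$ be the positive root of $t(\gamma t+1)=\beta t_{\mathtt F}^2$. It increases from $t_{\mathtt F}$ to $t_{\mathtt U}$ on $[\beta_{\mathtt P},\beta_{\mathtt U}]$. Set

$$Q:=\int_{\beta_{\mathtt P}}^{\beta_{\mathtt U}}\frac{d\beta}{T_0(\beta)-t_c}.$$

For a safe signal with $y^\star<y_{\mathtt F}$, inequality (13) gives $\kappa B'>T(\sigma^\star,B)-t_c$ on $(\sigma^\star,1)$. Integrating and using (14),

$$1-\sigma^\star\le\kappa\int_{\beta^\star}^{\beta_{\mathtt U}}\frac{d\beta}{T(\sigma^\star,\beta)-t_c}\le\frac{\kappa\delta}{c}.$$

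Uniformly over these signals, it follows that $\sigma^\star\to1$, $\beta^\star\to\beta_{\mathtt P}$ and $T(\sigma^\star,\cdot)\to T_0$. Hence

$$y_{\mathtt F}-y^\star\le\frac{\gamma}{\beta_{\mathtt P}}\Big(\frac1{\sigma^\star}-1\Big)\le\frac{\gamma\kappa}{\beta_{\mathtt P}}\big(Q+o(1)\big).$$

For the matching bound, fix $q\in(0,Q)$ and take $\sigma^\star=1-\kappa q$. By (11), the function $u\mapsto H(\sigma^\star+\kappa u)$ converges in $C^1[0,q]$ to the solution of

$$h'=T_0(h)-t_c,\qquad h(0)=\beta_{\mathtt P}.$$

The function $h$ is convex, and $h(q)<h(Q)=\beta_{\mathtt U}$. Therefore

$$\Theta(\sigma^\star)\to\max_{u\in[0,q]}\big[h(u)+(q-u)h'(u)\big]=h(q)<\beta_{\mathtt U}.$$

By Appendix C, this target is attainable for small $\kappa$. Letting $q\uparrow Q$ gives $y_{\mathtt F}-y_{\rm safe}\sim\gamma\kappa Q/\beta_{\mathtt P}$.

By [3, Theorem 2], under Assumptions 1 and 2 the optimal binary alert has $\mu_{\mathtt S}=\mu_{\mathtt S}^{\max}$, the least value at which all alerted agents are willing to protect. For small $\kappa$ this value is positive, and the alerted agents are indifferent. The frontier has slope $\delta/(1-\sigma^\star)$, so (3) gives

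$$(1-\sigma^\star)(1/\lambda^\star-t_c)=\kappa\delta\sigma^\star.$$

It follows that $y_{\mathtt F}-y_{\rm bin}\sim\gamma\kappa\delta/[\beta_{\mathtt P}(t_{\mathtt F}-t_c)]$.

The ratio therefore tends to $Q(t_{\mathtt F}-t_c)/\delta$, which lies in $(0,1)$ because $T_0$ is strictly increasing. Substituting $\beta=t(\gamma t+1)/t_{\mathtt F}^2$ in $Q$ yields (12). ∎
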